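# Multidimensional scaling: Non-injectivity on spheres and a sharp integral test

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidimensional scaling (MDS) equips a compact metric measure space with one coordinate function for each positive eigenvalue of its doubly centered squared-distance operator. Kroshnin, Stepanov and Trevisan asked whether these coordinates separate points. We show that they need not, even on the round sphere. For every $n\ge2$ and any two distinct points of the geodesic sphere $\mathbb S^n$, there is a purely atomic probability measure of full support for which all MDS coordinates agree at the two points. We also determine which lower bounds on the masses of balls prevent such a collapse. For a nondecreasing function $v$, MDS is injective on all compact spaces whose balls of radius $r\le1$ have mass at least a constant times $v(r)$ if and only if $\int_0^1\sqrt{v(r)}\,r^{-2}\,dr=\infty$. When the integral diverges, MDS shrinks no distance, and no trace-class assumption is needed.

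## 1 Introduction

Multidimensional scaling (MDS) turns a table of distances into a configuration of points in Euclidean space. In its classical form, it doubly centers the squared distances, diagonalizes the result, and keeps the eigenvectors with positive eigenvalues. For a finite metric space, discarding the negative eigenvalues can only increase distances. So if all positive eigenvalues are kept, distinct points remain distinct.

A *metric measure space* $(X,d,\mu)$ is a compact metric space with a Borel probability measure. Kassab [3] extended classical MDS to such spaces, obtaining a map
$$f=\big(\sqrt{\lambda_1}\,\phi_1,\ \sqrt{\lambda_2}\,\phi_2,\ \ldots\big)$$
called the MDS embedding. She computed it for the uniform geodesic circle, and asked what happens on higher-dimensional spheres and for non-uniform measures. We study whether $f$ is injective. The question is natural when $\mu$ has full support, and it is the first open problem listed in [4, Section 1.2].

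Our main result is a counterexample on the spaces Kassab asked about. In Theorem 6.9 we show that for $n\ge2$ and any distinct $x,y\in\mathbb S^n$, there is a purely atomic measure of full support with $f(x)=f(y)$. The two points may be antipodal. They are identified by the MDS map into $\mathbb R^m$ for every $m$, although the MDS operator is trace class.

We also find how much mass is needed to keep two points apart. Let $v(r)$ be the smaller of $\mu(B(x,r))$ and $\mu(B(y,r))$. In Theorem 4.3 we prove, on any metric measure space, that
$$\int_0^1\frac{\sqrt{v(r)}}{r^2}\,dr=\infty\quad\Longrightarrow\quad\|f(x)-f(y)\|_2\ge d(x,y).$$
This condition resembles Wiener's test in potential theory. Theorem 5.1 shows that it is sharp: for every nondecreasing $v$ with a convergent integral, there is a space on which $f$ is not injective and all balls of radius $r\le1$ have mass at least $c\,v(r)$. For example, mass $r^2/\log^2(e/r)$ guarantees injectivity, whereas mass $r^2/\log^{2+\varepsilon}(e/r)$ does not.

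We discuss related work in Section 2 and set up notation in Section 3. We prove the integral test in Section 4 and its sharpness in Section 5. In Section 6, we construct the measure on the sphere.

## 2 Related Work

MDS on metric measure spaces was introduced in [3] and by Adams, Blumstein and Kassab [1]. Kroshnin, Stepanov and Trevisan [4], and independently Lim and Mémoli [5], proved its stability in the Gromov–Wasserstein distance. They also showed that the MDS map of a sphere with the *uniform* measure is a snowflake embedding, and in particular is injective.

The closest earlier result is [4, Corollary 4.6]. It gives $\|f(x)-f(y)\|_2\ge d(x,y)$ for *almost every* pair, assuming that the operator is trace class and that a Lebesgue differentiation property holds. By [4, Remark 4.7], the inequality extends to every pair if, in addition, the series for $\|f\|_2^2$ converges uniformly. See also [5, Proposition 3.25]. We borrow the idea of averaging over small balls from [4, Lemma 4.1], but replace the summability assumptions by a resolvent estimate.

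Proposition 6.3.1 of [3] states that $f$ is always a continuous map into $\ell^2$. This is known to need further hypotheses. A space whose operator is not trace class appears in [5, Section 3.3], and Ma and Stepanov [6] found such examples among the real projective spaces. Those examples concern the square-summability of the coordinates. We know of no earlier example with full support in which two points receive the same coordinates.

Our constructions use an indefinite inner product. The one in Section 5 is related to a phenomenon in Krein spaces going back to Langer: mutually orthogonal positive and negative subspaces can have dense sum without being maximal. The reader is referred to [2] for that theory, which our proofs do not use.

## 3 Preliminaries

Let $(X,d,\mu)$ be a metric measure space of diameter $D$, and let $K=-\frac12d^2$. For finite signed measures $\eta,\zeta$ on $X$, define
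$$U\eta(z)=\int_XK(z,w)\,\eta(dw),\qquad[\eta,\zeta]=\int_XU\eta\,d\zeta .$$
The symmetric form $[\cdot,\cdot]$ does not depend on $\mu$, and it is usually indefinite.

Let $H$ be the space of mean-zero functions in $L^2(X,\mu)$, and identify $h\in H$ with the measure $h\mu$. The doubly centered operator of [3] annihilates constants and acts on $H$ by
$$Th=Uh-\int_XUh\,d\mu .$$
It is compact and self-adjoint, and $\langle Th,h'\rangle=[h,h']$. If $T\phi=\lambda\phi$ with $\lambda\ne0$, then the formula $\phi=\lambda^{-1}(U\phi-\int U\phi\,d\mu)$ defines $\phi$ as a continuous function on all of $X$.

**Definition 3.1.** Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the positive eigenvalues of $T$, with orthonormal eigenfunctions $\phi_i$. The *MDS map* $f\colon X\to\mathbb R^{\mathbb N}$ is $f(z)=(\sqrt{\lambda_i}\,\phi_i(z))_i$, padded with zeros if necessary. We allow $\|f(x)-f(y)\|_2$ to be infinite.

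Given $x,y\in X$, we write throughout
$$\nu=\delta_x-\delta_y,\qquad g=U\nu-\int_XU\nu\,d\mu\in H .$$
Note that $[\nu,\nu]=d(x,y)^2$. Let $\sigma$ be the spectral measure of $g$, so that $\sigma(\{\lambda\})$ is the squared norm of the projection of $g$ onto $\ker(T-\lambda)$. Since $\langle g,\phi_i\rangle=[\nu,\phi_i]=\lambda_i(\phi_i(x)-\phi_i(y))$, we have
$$\|f(x)-f(y)\|_2^2=\sum_i\frac{[\nu,\phi_i]^2}{\lambda_i}=\int_{\lambda>0}\frac{\sigma(d\lambda)}{\lambda}.\tag{1}$$
In particular, $f(x)=f(y)$ if and only if $\sigma$ is carried by $(-\infty,0]$.

**Lemma 3.2.** *Fix $(X,d)$ and $x,y\in X$. The set of probability measures for which $f(x)=f(y)$ is closed under weak convergence.*

*Proof.* Let $\mu_j\to\mu$ weakly, with spectral measures $\sigma_j$ and $\sigma$. After expanding the centerings, each moment $\langle g,T^\ell g\rangle$, $\ell\ge0$, is a finite sum of integrals of fixed continuous functions against powers $\mu^{\otimes k}$. So the moments of $\sigma_j$ converge to those of $\sigma$. All these measures are supported in $[-D^2,D^2]$, and hence $\sigma_j\to\sigma$ weakly. If every $\sigma_j$ is carried by the closed set $(-\infty,0]$, then so is $\sigma$. ∎

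## 4 Injectivity of MDS

In this section we prove the integral test by estimating a resolvent in two ways. Extend $\langle\cdot,\cdot\rangle$ complex bilinearly. For $\varepsilon>0$, set
$$h_\varepsilon=(i\varepsilon-T)^{-1}g,\qquad F(\varepsilon)=d(x,y)^2+\langle g,h_\varepsilon\rangle=d(x,y)^2+\int\frac{\sigma(d\lambda)}{i\varepsilon-\lambda}.$$

**Lemma 4.1.** *Suppose that $\kappa=d(x,y)^2-\|f(x)-f(y)\|_2^2$ is positive. Then $|F|\ge\kappa$, and*
$$\int_0^\infty\frac{\|h_\varepsilon\|^2}{|F(\varepsilon)|^2}\,d\varepsilon<\infty .$$

*Proof.* By (1),
$$\operatorname{Re}F(\varepsilon)\ge\kappa+\int_{\lambda\le0}\frac{|\lambda|\,\sigma(d\lambda)}{\varepsilon^2+\lambda^2},\qquad|\operatorname{Im}F(\varepsilon)|=\int\frac{\varepsilon\,\sigma(d\lambda)}{\varepsilon^2+\lambda^2}.$$
This proves $|F|\ge\kappa$. Split $\|h_\varepsilon\|^2=\int(\varepsilon^2+\lambda^2)^{-1}\sigma(d\lambda)$ as $I_+(\varepsilon)+I_-(\varepsilon)$, according to whether $\lambda>0$ or $\lambda\le0$. For the first part,
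$$\int_0^\infty\frac{I_+}{|F|^2}\,d\varepsilon\le\frac{\pi}{2\kappa^2}\int_{\lambda>0}\frac{\sigma(d\lambda)}{\lambda}<\infty .$$
For the second, let $G(\varepsilon)=\kappa+\int_{\lambda\le0}(\varepsilon+|\lambda|)^{-1}\sigma(d\lambda)$. The inequalities $\varepsilon^2+\lambda^2\le(\varepsilon+|\lambda|)^2\le2(\varepsilon^2+\lambda^2)$ give
$$G\le\operatorname{Re}F+|\operatorname{Im}F|\le\sqrt2\,|F|\qquad\text{and}\qquad I_-\le-2G'.$$
Therefore $\int_0^\infty I_-|F|^{-2}\,d\varepsilon\le4\int_0^\infty(-G')G^{-2}\,d\varepsilon\le4/\kappa$. ∎

Let $v(r)=\min\{\mu(B(x,r)),\mu(B(y,r))\}$, where balls are open. When $v(r)>0$, define
$$\nu_r=\frac{\mathbf 1_{B(x,r)}}{\mu(B(x,r))}-\frac{\mathbf 1_{B(y,r)}}{\mu(B(y,r))}\in H .$$

**Lemma 4.2.** *If $0<\varepsilon\le r\sqrt{v(r)}$, then $|F(\varepsilon)|\le4Dr+2(D+1)\,r\,\|h_\varepsilon\|$.*

*Proof.* Pairing the identity $g+Th_\varepsilon=i\varepsilon h_\varepsilon$ with $\nu_r$ gives
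$$F(\varepsilon)=[\nu-\nu_r,\nu]+\langle g-T\nu_r,h_\varepsilon\rangle+i\varepsilon\langle\nu_r,h_\varepsilon\rangle .$$
The kernel $K$ is $D$-Lipschitz in each variable, so $|U(\nu-\nu_r)|\le2Dr$ everywhere. Hence the first term has absolute value at most $4Dr$, and $\|g-T\nu_r\|\le2Dr$. Finally, $\varepsilon\|\nu_r\|\le2\varepsilon/\sqrt{v(r)}\le2r$. ∎

**Theorem 4.3.** *Let $x,y$ be points of a metric measure space, and let $v(r)=\min\{\mu(B(x,r)),\mu(B(y,r))\}$. If $\int_0^1\sqrt{v(r)}\,r^{-2}\,dr=\infty$, then $\|f(x)-f(y)\|_2\ge d(x,y)$.*

*Proof.* Suppose not, and let $\kappa>0$ be as in Lemma 4.1. Put $r_0=\kappa/(8D)$ and
$$A_\varepsilon=\{r\in(0,r_0]: r\sqrt{v(r)}\ge\varepsilon\}.$$
For $r\in A_\varepsilon$ we have $4Dr\le|F(\varepsilon)|/2$, so Lemma 4.2 gives $r^{-1}\le4(D+1)\|h_\varepsilon\|/|F(\varepsilon)|$. By Tonelli's theorem,
$$\int_0^{r_0}\frac{\sqrt{v(r)}}{r^2}\,dr=\int_0^\infty\!\!\int_{A_\varepsilon}\frac{dr}{r^3}\,d\varepsilon\le8(D+1)^2\int_0^\infty\frac{\|h_\varepsilon\|^2}{|F(\varepsilon)|^2}\,d\varepsilon .$$
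The right side is finite by Lemma 4.1, contrary to the hypothesis. ∎

**Corollary 4.4.** *Suppose that, for some $c>0$, we have $\mu(B(z,r))\ge c\,r^2/\log^2(e/r)$ for all $z\in X$ and $0<r\le1$. Then $f$ shrinks no distance, and it is a homeomorphism onto its image in the product topology of $\mathbb R^{\mathbb N}$.*

*Proof.* Theorem 4.3 applies to every pair. Thus $f$ is a continuous injection from a compact space to a Hausdorff space. ∎

This covers every measure with a density bounded below by a positive constant on a closed Riemannian curve or surface. It includes the circle with hemispheres of masses $\frac23$ and $\frac13$ proposed in [3, Chapter 9].

## 5 Sharpness of the Integral Test

We now show that no weaker lower bound on the masses of balls implies injectivity, even if the operator is assumed to be trace class.

**Theorem 5.1.** *Let $v\colon(0,1]\to[0,\infty)$ be nondecreasing, with $\int_0^1\sqrt{v(r)}\,r^{-2}\,dr<\infty$. There are a metric measure space of full support and a constant $c>0$ such that:*

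1. *$\mu(B(z,r))\ge c\,v(r)$ for all $z\in X$ and $0<r\le1$;*
2. *$T$ is trace class;*
3. *$f(x)=f(y)$ for two distinct points $x,y$.*

*Proof.* Let $r_j=2^{-j}$ for $j\ge1$, and let $r_\infty=0$. By monotonicity, $\sum_j\sqrt{v(2r_j)}/r_j<\infty$. After multiplying $v$ by a positive constant, we may therefore choose $t_j>0$ with
$$t_j^2\ge v(2r_j),\qquad t_1\ge2\sum_{j\ge2}t_j,\qquad\sum_j t_j/r_j=1 .$$

*The space.* Let $X=Y\sqcup Z$, where $Y=\{\pm1\}\times\{1,2,\ldots,\infty\}$ and $Z=\{\pm1\}^{\mathbb N}$. Let $\iota$ be the involution given by $(s,j)\mapsto(-s,j)$ and $\omega\mapsto-\omega$. Define an ultrametric $\rho$ on $X/\iota$, viewed as a function on $X\times X$, as follows.

- On $Y$, let $\rho((s,i),(s',j))=\max(r_i,r_j)$ if $i\ne j$, and $0$ otherwise.
- On $Z$, let $\rho(\omega,\omega')=r_j$ for the least $j$ with $\omega_1\omega_j\ne\omega_1'\omega_j'$, and $0$ if there is no such $j$.
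- Between $Y$ and $Z$, let $\rho=1$.

Put $\chi(s,j)=s$ and $\chi(\omega)=-\sum_jt_j\omega_j$, so that $t_1/2\le|\chi|\le1$. Let $W$ be the symmetric kernel with $W((s,j),\omega)=2r_js\,\omega_j$ for finite $j$, and with $W=0$ on all remaining pairs. For a small $\kappa>0$, define
$$d(z,w)^2=\rho(z,w)^2+\kappa\big((\chi(z)-\chi(w))^2-2W(z,w)\big).$$

On each of $Y$ and $Z$ this is a metric, since $W$ vanishes there and $\chi(\iota z)=-\chi(z)\ne0$. For small $\kappa$, distances within a part are at most $1$, and distances between the parts are at least $\frac12$. It remains to check that $|d(z,w)-d(z',w)|\le d(z,z')$ when $z,z'$ lie in one part and $w$ in the other.

For such points,
$$|W(z,w)-W(z',w)|\le4\rho(z,z')+\tfrac{2}{t_1}|\chi(z)-\chi(z')|.$$
Indeed, the first term suffices for points of $Y$ with different indices, and for points of $Z$ with the same first coordinate. For other distinct points, $|\chi(z)-\chi(z')|\ge t_1$, while $|W|\le1$. Hence, for a constant $C$ independent of $\kappa$,
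$$|d(z,w)-d(z',w)|\le|d(z,w)^2-d(z',w)^2|\le C\kappa\big(\rho(z,z')+|\chi(z)-\chi(z')|\big)\le2C\sqrt\kappa\,d(z,z').$$
So $d$ is a metric for small $\kappa$.

Points of $Z$ that agree in their first $j$ coordinates are at distance at most $r_j$, so $Z$ is compact. The set $Y$ consists of two convergent sequences and their limits $x=(1,\infty)$ and $y=(-1,\infty)$. Thus $X$ is compact.

*The measure.* Let $\tilde\mu$ be the uniform probability measure on $Z$, plus an atom of mass $t_j^2/2$ at each $(\pm1,j)$ with $j$ finite. Let $\mu$ be its normalization.

Suppose $r_j<r\le2r_j$. A ball of radius $r$ centered in $Z$ has $\tilde\mu$-mass at least $r_j\ge t_j^2\ge v(r)$. A ball of radius $r$ centered at $(s,i)$ contains the atom $(s,\min(i,j))$, whose mass is positive and at least $v(r)/2$. This proves full support and the first assertion.

*The operator.* In $L^2(\tilde\mu)$, let $e_j$ equal $s/t_j$ at $(s,j)$ and vanish elsewhere. The $e_j$ and the coordinate functions $\omega_j$, extended by zero to $Y$, form an orthonormal system. Writing $W$ also for the integral operator, we have
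$$We_j=2r_jt_j\,\omega_j,\qquad W\omega_j=2r_jt_j\,e_j ,$$
and $W$ vanishes on the orthogonal complement of this system. So $W$ is trace class. Ultrametric spaces embed isometrically in Hilbert space, so the double centering of $-\frac12\rho^2$ is a continuous positive semi-definite kernel. Its operator is trace class by Mercer's theorem. The terms involving $\chi$ have finite rank, which proves the second assertion.

The kernel $K-\kappa(\chi\otimes\chi+W)$ is $\iota$-invariant in each variable. So $T$ acts on $\iota$-odd functions as a positive multiple of $\chi\otimes\chi+W$. Let $H_-$ be the closed span of the functions $\psi_j=(e_j-\omega_j)/\sqrt2$. Since $W\psi_j=-2r_jt_j\psi_j$ and $\chi=\sum_j\sqrt2\,t_j\psi_j$, this subspace is $T$-invariant. For $h=\sum_jh_j\psi_j$, the Cauchy–Schwarz inequality gives
$$\langle\chi,h\rangle^2\le\Big(\sum_j\frac{t_j}{r_j}\Big)\Big(\sum_j2r_jt_jh_j^2\Big)=-\langle Wh,h\rangle .$$
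Thus $T\le0$ on $H_-$. Finally, $g=K(x,\cdot)-K(y,\cdot)=2\kappa\chi$ lies in $H_-$, so $f(x)=f(y)$ by (1). ∎

## 6 MDS of the Sphere

In this section $X=\mathbb S^n\subset\mathbb R^{n+1}$ carries the geodesic metric, $n\ge2$, and $x\ne y$ are given. The metric is now fixed, and only the measure can be chosen.

We add atoms two at a time, each pair much lighter than those before it. Each pair creates one positive and one negative eigenvalue. Under a sign condition, the ratio of the two masses can be tuned so that the new positive eigenfunction takes equal values at $x$ and $y$. We formulate this condition in Section 6.1, and show in Section 6.2 that pairs satisfying it can reach every open set. We choose the masses in Section 6.3 and pass to the limit in Section 6.4.

### 6.1 Configurations Along a Geodesic Arc

Choose $q$ on a minimizing geodesic from $x$ to $y$ so that $\alpha=d(q,x)$ and $\alpha'=d(q,y)$ satisfy $0<\alpha<\alpha'$. Then $\alpha<\pi/2$. Let $\mathbf n$ be the unit tangent at $q$ pointing toward $x$, and let $\mathbf e$ be a unit vector orthogonal to $q$ and $\mathbf n$. The great circle $E$ parametrized by
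$$c(\xi)=(\cos\xi)\,q+(\sin\xi)\,\mathbf e$$
avoids $\pm x$ and $\pm y$.

The function $u(\xi)=U\nu(c(\xi))$ is even, periodic and real-analytic, with $u(0)=\frac12(\alpha'^2-\alpha^2)>0=u(\pi/2)$. So we may fix $0<L<L'<\pi/2$ with
$$u(L)<u(0),\qquad u'(L)\ne0 .$$
Put $I=c([-L',L'])$ and $o=c(-L)$.

We use two facts about the kernel. First, $K(z,w)$ is real-analytic where $w\ne-z$, and
$$K(z,w)=-\tfrac{\pi^2}{2}+\pi\,d(z,-w)-\tfrac12d(z,-w)^2.\tag{2}$$
Thus, for finitely supported $\eta$, the potential $U\eta$ has a conical singularity opposite each atom and is analytic elsewhere. Second, let $\partial_{\mathbf n}$ denote the derivative in the direction $\mathbf n$ at points of $E$. Reflection in $\mathbf n^\perp$ fixes $E$ pointwise, so
$$\partial_{\mathbf n}U\eta(z)=0\quad\text{if }z\in E\text{ and }\eta\text{ is finitely supported on }E\setminus\{-z\}.\tag{3}$$

For a finite set $S$, let $V_S$ be the space of signed measures on $S$ with total mass zero. From now on, orthogonality refers to $[\cdot,\cdot]$.

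**Definition 6.1.** A *configuration* is a set $S$ of $2j+2$ points, for some $j\ge0$, such that:

- exactly $j+2$ of them lie on $I$, including $o$ and a distinguished interior point $o'\ne o$ of $I$;
- $S\cap E$ contains no antipodal pair;
- $[\cdot,\cdot]$ is nondegenerate on $V_S$.

Let $P_S$ be the orthogonal projection onto $V_S$. We define
$$z^S=(1-P_S)(\delta_z-\delta_o),\qquad k_S(z,w)=[z^S,w^S],\qquad R_S(z)=[\nu,z^S].$$

Up to additive constants, $k_S(\cdot,w)$ is the potential of $w^S$, and $R_S$ is the potential of $(1-P_S)\nu$. Both functions vanish on $S$.

Let $N$ be the space of finitely supported measures on $I$ with zero mass and zero first moment in $\xi$. On $I$ the kernel is $-\frac12(\xi-\xi')^2$, so $N$ is orthogonal to every measure of mass zero on $I$.

**Lemma 6.2.** *Let $S$ be a configuration. The orthogonal complement of $V_{S\cap I}$ in $V_S$ is $N\cap V_S$. Moreover, $z^S\in N$ for all $z\in I$, and hence $k_S=0$ on $I\times I$.*

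*Proof.* By nondegeneracy, the complement has dimension $(2j+1)-(j+1)=j$. It contains $N\cap V_S$, which also has dimension $j$.

Given $z\in I$, subtract a measure on $\{o,o'\}$ from $\delta_z$ to obtain $\eta\in N$. Then $z^S=\eta-P_S\eta$. Since $\eta$ is orthogonal to $V_{S\cap I}$, so is $P_S\eta$, and therefore $P_S\eta\in N$. ∎

**Definition 6.3.** A pair $(a,b)\in I\times\mathbb S^n$ is *admissible* for $S$ if $(S\cup\{a,b\})\cap E$ contains no antipodal pair, $R_S(a)R_S(b)\ne0$, and the numbers
$$\gamma=\frac{k_S(a,b)}{R_S(a)R_S(b)},\qquad\beta=\frac{k_S(b,b)}{R_S(b)^2}$$
satisfy $\gamma<\min(0,\beta)$.

For such a pair, $a,b\notin S$ and $b\notin I$. The Gram matrix of $a^S,b^S$ has determinant $-k_S(a,b)^2<0$. So $S'=S\cup\{a,b\}$ is a configuration, and its form has one more positive and one more negative square than that of $S$.

We can write $(1-P_{S'})\nu=(1-P_S)\nu+t\,b^S+t'a^S$ for some $t,t'\in\mathbb R$. Pairing with $a^S$ determines $t$. By Lemma 6.2 and (3), the term $t'a^S$ drops out of the following two formulas:
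$$R_{S'}=R_S+t\,k_S(\cdot,b)\ \text{ on }I,\qquad t=-\frac{R_S(a)}{k_S(a,b)},\tag{4}$$
$$\partial_{\mathbf n}R_{S'}(-p)=\partial_{\mathbf n}R_S(-p)+t\,\partial_{\mathbf n}k_S(\cdot,b)(-p)\quad\text{for }p\in I\setminus S'.\tag{5}$$

### 6.2 Choosing the Points

A *spare zero* of $S$ is an interior point $a_*$ of $I$, outside $S\cup(-S)$, at which $R_S|_I$ changes sign. A *pivot* of $S$ is an interior point $p$ of $I$ such that
$$-p\in S,\qquad R_S(p)\ne0,\qquad\partial_{\mathbf n}R_S(-p)\ne0 .$$
The derivative exists because $p\notin S\cup\{x,y\}$. The function $R_S|_I$ is analytic off $-S$. So a spare zero exists whenever $R_S$ takes both signs on a closed subarc of $I$ disjoint from $S\cup(-S)$.

A spare zero lets us add almost any point. Indeed, suppose that $R_S(b)\,k_S(a_*,b)\ne0$, and that $(S\cup\{a_*,b\})\cap E$ contains no antipodal pair. As $a\to a_*$ along $I$ from the appropriate side, $\gamma\to-\infty$. Therefore
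$$(a,b)\text{ is admissible for such }a\text{ near }a_*,\text{ and }t\to0\text{ as }a\to a_*.\tag{6}$$

The next three lemmas show that we can create a pivot, that a pivot produces a spare zero, and that a spare zero can be spent in any open set.

**Lemma 6.4.** *Let $S_0=\{o,o'\}$ with $o'=c(L)$. Adding two successive admissible pairs to $S_0$, suitably chosen, gives a configuration with a pivot.*

*Proof.* By symmetry, $R_{S_0}=U\nu-u(L)$ and $x^{S_0}=\delta_x-\frac12(\delta_o+\delta_{o'})$. Let $\ell=d(x,o)$. The spherical right triangle $x,q,o$ satisfies $\cos\ell=\cos\alpha\cos L$, and so $L^2<\ell^2<\alpha^2+L^2$. We compute $k_{S_0}(x,x)=\ell^2-L^2>0$, and on $I$,
$$k_{S_0}(c(\xi),x)=\Phi(\xi):=\tfrac12\big(\xi^2-d(c(\xi),x)^2+\ell^2-L^2\big).$$
In particular, $\Phi(0)<0$. Also $R_{S_0}(x)>R_{S_0}(q)>0$, since $U\nu(x)=\frac12(\alpha+\alpha')^2>u(0)$. Hence $(c(\xi_1),x)$ is admissible for all small $\xi_1>0$.

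The function $Q=(u-u(L))/\Phi$ is even, analytic and negative near $0$. It is not constant, because $u$ and $\Phi$ are analytic on $\mathbb R$, with $u$ bounded and $\Phi$ unbounded. Choose a small $\xi_1>0$ with $Q'(\xi_1)\ne0$, and let $S=S_0\cup\{c(\xi_1),x\}$. By (4), with $t=-Q(\xi_1)>0$,
$$R_S(c(\xi))=\Phi(\xi)\big(Q(\xi)-Q(\xi_1)\big)$$
wherever $\Phi(\xi)\neq0$ on $[-L',L']$. So $a_*=c(-\xi_1)$ is a spare zero of $S$.

We have $(1-P_S)\nu=\nu+t\delta_x+\eta$, where $\eta$ is supported on $S\cap I$ and has mass $-t$. Consider the following four functions of $p=c(\xi)\in I\setminus S$.

1. $R_S(p)$ extends analytically to $I$ and changes sign. So it has finitely many zeros.
2. By (2), on each component of $I\setminus S$, the function $R_S(-p)$ is a periodic analytic function of $\xi$ plus a quadratic with leading coefficient $t/2\ne0$. So it has finitely many zeros.
3. By (3), $\partial_{\mathbf n}R_S(-p)=\partial_{\mathbf n}U(\nu+t\delta_x)(-p)$. The function $\partial_{\mathbf n}U(\nu+t\delta_x)$ is analytic on $E$ and equals $\alpha+\alpha'+t\alpha>0$ at $q$. So it has finitely many zeros.
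4. By (2), $k_S(a_*,-p)$ has a corner at $p=a_*$. So it is nonzero on a nonempty open set.

Choose an interior point $p\notin S\cup\{a_*\}$ of $I$ at which all four are nonzero, and apply (6) with $b=-p$. By (4) and (5), the point $p$ is a pivot of $S\cup\{a,-p\}$ when $a$ is close enough to $a_*$. ∎

**Lemma 6.5.** *Let $p$ be a pivot of $S$. There is an admissible pair $(a,b)$ such that $S'=S\cup\{a,b\}$ has both the pivot $p$ and a spare zero.*

*Proof.* Write $p=c(\xi_0)$ and $\kappa=\partial_{\mathbf n}R_S(-p)$. For small $s\ne0$ and $|\zeta|\le1$, put
$$b_s=-(\cos s)\,p+(\sin s)\,\mathbf n,\qquad z_s(\zeta)=c(\xi_0+|s|\zeta),\qquad\Theta(\zeta)=\sqrt{1+\zeta^2}-|\zeta| .$$
We claim that as $s\to0$, uniformly in $\zeta$,
$$R_S(b_s)=\kappa s+o(s),\qquad k_S(b_s,b_s)=s^2+o(s^2),\qquad\partial_{\mathbf n}k_S(\cdot,b_s)(-p)=s+o(s),\tag{7}$$
$$k_S(z_s(\zeta),b_s)=\pi|s|\,\Theta(\zeta)+o(s).\tag{8}$$

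The first estimate holds because $R_S(-p)=0$. Let $\Delta_s=\delta_{b_s}-\delta_{-p}$, so that $b_s^S=\Delta_s-P_S\Delta_s$. The measures $P_S\Delta_s/s$ converge to the element $\eta_*\in V_S$ determined by
$$[\eta_*,\eta]=\partial_{\mathbf n}U\eta(-p)\quad\text{for all }\eta\in V_S .$$
By (3) and Lemma 6.2, $\eta_*\in N$. Hence $[\eta_*,\eta_*]=0$ and $\partial_{\mathbf n}U\eta_*(-p)=0$. Since $[\Delta_s,\Delta_s]=s^2$ and $\partial_{\mathbf n}U\Delta_s(-p)=s$, the rest of (7) follows.

For $z=z_s(\zeta)$ we have $k_S(z,b_s)=[z^S,\Delta_s]$. By Lemma 6.2, the measure $z^S-\delta_z$ is supported on $S\cap I$, and its coefficients are bounded independently of $z$. By (3), $U\Delta_s=O(s^2)$ on $S\cap I$. So (2) gives
$$k_S(z,b_s)=\pi\big(d(z,-b_s)-d(z,p)\big)+O(s^2).$$
Here $d(z,p)=|s\zeta|$ and $\cos d(z,-b_s)=\cos s\,\cos(s\zeta)$, which proves (8).

Now choose the sign of $s$ opposite to that of $\kappa R_S(p)$. Let $b=b_s$ and $a=z_s(3/4)$, and note that $\Theta(3/4)=1/2$. By (7) and (8),
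$$\gamma\to-\frac{\pi}{2|\kappa R_S(p)|}<0,\qquad\beta\to\kappa^{-2}>0 .$$
For small $s$ we also have $b\notin E$ and $-a\notin S$. So the pair is admissible, with $t=-(2R_S(p)+o(1))/(\pi|s|)$. Formulas (4) and (5) give
$$R_{S'}(z_s(\zeta))\to R_S(p)\big(1-2\Theta(\zeta)\big),\qquad\partial_{\mathbf n}R_{S'}(-p)\to\kappa+\tfrac2\pi|R_S(p)|\operatorname{sign}\kappa\ne0 .$$
Since $\Theta(0)=1$, the point $p$ is still a pivot. Since $\Theta(-1)<\frac12<\Theta(-\frac12)$, the function $R_{S'}$ takes both signs on the arc $z_s([-1,-\frac12])$. For small $s$ this arc avoids $S'\cup(-S')$, so it contains a spare zero. ∎

**Lemma 6.6.** *Suppose $S$ has a pivot $p$ and a spare zero $a_*$, and let $O\subseteq\mathbb S^n$ be nonempty and open. There is an admissible pair $(a,b)$ with $b\in O$ such that $p$ is a pivot of $S\cup\{a,b\}$.*

*Proof.* The continuous functions $R_S$ and $k_S(a_*,\cdot)$ are analytic on the complement of a finite set, and this complement is connected since $n\ge2$. Neither vanishes identically, because $R_S(p)\ne0$ and $k_S(a_*,\cdot)$ is singular at $-a_*$. So both are nonzero at some $b\in O\setminus E$. The lemma now follows from (6), (4) and (5). ∎

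### 6.3 Choosing the Masses

Let $S$ be a configuration with positive masses $m=(m_z)_{z\in S}$, and let $\mu_{S,m}$ be the normalization of $\sum_zm_z\delta_z$. Up to a positive rescaling of $\lambda$, the eigenvalue problem for $T$ asks for a nonzero $\eta\in V_S$ such that
$$[\eta,\eta']=\lambda\sum_{z\in S}\frac{\eta(\{z\})\,\eta'(\{z\})}{m_z}\quad\text{for all }\eta'\in V_S.\tag{9}$$

Let the parameter $\theta$ consist of the masses and the position of $o'$ on $I$. The coefficients of (9), and the pairing with $\nu$, are smooth in $\theta$ because $-o'\notin S\cup\{x,y\}$. If the positive eigenvalues are simple, we can choose corresponding eigenvectors $\eta_1(\theta),\ldots,\eta_k(\theta)$ smoothly near the given parameter. We then set
$$\Psi(\theta)=\big([\nu,\eta_1(\theta)],\ldots,[\nu,\eta_k(\theta)]\big).$$

**Definition 6.7.** The pair $(S,m)$ is *balanced* if the positive eigenvalues of (9) are simple, and $\Psi$ vanishes and has surjective differential at the given parameter.

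This does not depend on the normalization of the eigenvectors. By (1), if $(S,m)$ is balanced, then $f(x)=f(y)$ for the measure $\mu_{S,m}$.

**Lemma 6.8.** *Let $(S,m)$ be balanced, and let $(a,b)$ be admissible for $S$. After an arbitrarily small change of $m$ and of the position of $o'$, one can give $a$ and $b$ arbitrarily small positive masses so that $S\cup\{a,b\}$ is balanced.*

*Proof.* Let $\theta$ vary near its given value $\theta_0$. The quantities $R_S$, $a^S$, $b^S$, $\beta$ and $\gamma$ below are computed at $\theta$. Give the new points the masses
$$m_a=\frac{\varepsilon\tau}{R_S(a)^2},\qquad m_b=\frac{\varepsilon}{R_S(b)^2},\qquad\varepsilon,\tau>0 .$$
Write an element of $V_{S\cup\{a,b\}}$ as $\mathbf v+w_1a^S/R_S(a)+w_2b^S/R_S(b)$, with $\mathbf v\in V_S$ and $\mathbf w=(w_1,w_2)$. Then (9) becomes
$$A\mathbf v=\lambda(G\mathbf v+B\mathbf w),\qquad A'\mathbf w=\lambda\big(B^\top\mathbf v+C\mathbf w+\varepsilon^{-1}\Lambda\mathbf w\big),\tag{10}$$
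where
$$A'=\begin{pmatrix}0&\gamma\\ \gamma&\beta\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1/\tau&0\\0&1\end{pmatrix}.$$
The matrices $A,G,B,C$ are smooth in $\theta$ and independent of $\varepsilon$ and $\tau$. The matrix $A$ is invertible, and $A\mathbf v=\lambda G\mathbf v$ is the eigenvalue problem for $S$.

*The old eigenvectors.* For $\lambda$ near a positive eigenvalue of the old problem, write the second equation of (10) as
$$\big(\lambda\Lambda+\varepsilon(\lambda C-A')\big)\mathbf w=-\varepsilon\lambda B^\top\mathbf v .$$
Eliminating $\mathbf w$ leaves $(A-\lambda G+O(\varepsilon))\mathbf v=0$, with coefficients that are smooth through $\varepsilon=0$. The old eigenvalue is simple. So the implicit function theorem gives an eigenvector of (10) that is smooth in $(\theta,\tau,\varepsilon)$ and equals $\eta_i(\theta)$ at $\varepsilon=0$.

*The new eigenvector.* Put $\lambda=\varepsilon\lambda'$. The first equation gives $\mathbf v=\varepsilon\lambda'(A-\varepsilon\lambda'G)^{-1}B\mathbf w$, and the second becomes $(A'-\lambda'\Lambda+O(\varepsilon))\mathbf w=0$. Since $\det A'<0$, the problem at $\varepsilon=0$ has exactly one positive eigenvalue, which is simple. It also continues smoothly, together with its eigenvector.

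At $\varepsilon=0$, the vector $\mathbf w=(\rho,-1)$ is an eigenvector precisely when
$$\lambda'=\beta-\gamma\rho,\qquad\tau=\rho\,\big(\rho+\beta/|\gamma|\big).$$
Take $\rho=1$ and $\theta=\theta_0$. Admissibility gives $\lambda'>0$, as well as $\tau_0:=1+\beta/|\gamma|>0$ and $\partial\tau/\partial\rho=1+\tau_0>0$. So near $(\theta_0,\tau_0)$ the positive eigenvector is $(\rho(\theta,\tau),-1)$, where $\partial\rho/\partial\tau>0$. Its pairing with $\nu$ is $\rho-1$.

*Restoring the balance.* At $\varepsilon=0$, the pairings of $\nu$ with these $k+1$ eigenvectors form the map
$$(\theta,\tau)\mapsto\big(\Psi(\theta),\ \rho(\theta,\tau)-1\big).$$
It vanishes at $(\theta_0,\tau_0)$, where its differential is block triangular and surjective. By the implicit function theorem, for small $\varepsilon>0$ the corresponding map has a zero with surjective differential, and this zero can be chosen to tend to $(\theta_0,\tau_0)$ as $\varepsilon\to0$. The full parameter of the enlarged configuration is a smooth function of $(\theta,\tau)$, so the differential with respect to that parameter is also surjective.

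For small $\varepsilon$, the $k+1$ positive eigenvalues we have found are distinct. By Sylvester's law of inertia, (10) has exactly $k+1$ positive eigenvalues counted with multiplicity. So we have found all of them, and they are simple. ∎

### 6.4 The Limiting Measure

**Theorem 6.9.** *Let $n\ge2$, and let $x,y$ be distinct points of the geodesic sphere $\mathbb S^n$. There is a purely atomic probability measure $\mu$ with support $\mathbb S^n$ whose MDS map satisfies $f(x)=f(y)$.*

*Proof.* Begin with $S_0=\{c(-L),c(L)\}$ and equal masses. The only eigenvalue is positive, with eigenvector $\delta_{o'}-\delta_o$. When $o'=c(\xi)$ we have $\Psi=u(\xi)-u(L)$. Since $u'(L)\ne0$, this pair is balanced.

A small motion of $o'$ preserves the admissibility of any given finite succession of pairs. It also preserves pivots and the existence of a spare zero. So Lemma 6.4 and two applications of Lemma 6.8 give a balanced configuration with a pivot.

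Let $O_1,O_2,\ldots$ be a base of nonempty open subsets of $\mathbb S^n$. At stage $i$, apply Lemmas 6.5 and 6.8 to obtain a balanced configuration with a pivot and a spare zero. Then apply Lemmas 6.6 and 6.8 to obtain a balanced configuration with a pivot and a new point in $O_i$. That point is never moved afterwards.

In the $\ell$th application of Lemma 6.8, we require that $o'$ moves by less than $2^{-\ell}$, that the logarithm of each old mass changes by less than $2^{-\ell}$, and that both new masses are less than $2^{-\ell}$. Then $o'$ converges, each mass converges to a positive limit, and the masses are dominated by a summable sequence. Hence the measures $\mu_{S,m}$ converge weakly to a purely atomic probability measure $\mu$ with an atom in every $O_i$. Each of them satisfies $f(x)=f(y)$, and so does $\mu$ by Lemma 3.2. ∎

**Remark 6.10.** The operator $T$ is trace class for every probability measure on $\mathbb S^n$. Indeed, $K=-\frac{\pi^2}{8}+\frac\pi2\Gamma-\frac12\Gamma^2$, where $\Gamma(z,w)=\arcsin(z\cdot w)$. Both $\Gamma$ and $\Gamma^2$ are power series in $z\cdot w$ with nonnegative summable coefficients. So they are continuous positive semi-definite kernels, and Mercer's theorem applies.

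**Corollary 6.11.** *For the measure in Theorem 6.9, $f$ is not a continuous map $\mathbb S^n\to\ell^2$, although $T$ is trace class.*

*Proof.* Suppose that it were. With $\nu_r$ as in Section 4,
$$[\nu_r,\nu_r]\le\sum_i\lambda_i\langle\nu_r,\phi_i\rangle^2=\Big\|\int f\,\nu_r\,d\mu\Big\|_2^2 .$$
Letting $r\to0$ would give $d(x,y)^2\le\|f(x)-f(y)\|_2^2=0$. ∎

## 7 Conclusion

On an infinite metric measure space of full support, keeping all positive eigenvalues of MDS does not guarantee that distinct points stay distinct. They can be identified on the round sphere $\mathbb S^n$ for every $n\ge2$. Thus the almost-everywhere inequality of [4] does not extend to all pairs, and the continuity statement of [3] fails even for trace-class operators on spheres. A uniform lower bound $c\,v(r)$ on the masses of balls, with $v$ nondecreasing, guarantees injectivity exactly when $\int_0^1\sqrt{v(r)}\,r^{-2}\,dr$ diverges.

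Our measure on the sphere is purely atomic, and its construction needs a direction normal to a great circle, so it does not apply to $\mathbb S^1$. The spaces in Theorem 5.1 are not manifolds. In particular, we do not decide whether injectivity can fail for a Riemannian volume measure in dimension three or higher. On $\mathbb S^2$, Corollary 4.4 rules out densities bounded away from zero, which leaves the following case.

**Question 7.1.** Is there an absolutely continuous measure of full support on $\mathbb S^2$ whose MDS map is not injective?

## References

[1] H. Adams, M. Blumstein, and L. Kassab. Multidimensional scaling on metric measure spaces. *Rocky Mountain Journal of Mathematics*, 50, 2020. arXiv:1907.01379.

[2] A. Kamuda, S. Kuzhel, and V. Sudilovskaya. On dual definite subspaces in Krein space. arXiv:1802.08647, 2018.

[3] L. Kassab. *Multidimensional scaling: Infinite metric measure spaces*. Master's thesis, Colorado State University, 2019. arXiv:1904.07763.

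[4] A. Kroshnin, E. Stepanov, and D. Trevisan. Infinite multidimensional scaling for metric measure spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 28:58, 2022. arXiv:2201.05885.

[5] S. Lim and F. Mémoli. Classical multidimensional scaling on metric measure spaces. *Information and Inference*, 13, 2024. arXiv:2201.09385.

[6] T. Ma and E. Stepanov. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571, 2024.

Numbered statements from [4] and [5] refer to the arXiv versions.
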